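# Correcting the State Distribution by Resampling: Exact Limits on Buffers and Updates in High-Frequency Off-policy Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Resampling (IR) corrects the action distribution in off-policy prediction by choosing what to replay. We determine whether resampling can also correct the state distribution, and how many updates it saves, in a high-frequency limit. Episodes have $H\to\infty$ steps. Changing the policy has a vanishing effect on each transition, with total $\chi^2$ divergence at most $K$. The dynamics are unknown, the number of states is unrestricted, and the update is a bounded function of the state path.

For every fixed pair of distinct state-independent policies, we find exact limiting minimax errors. With a subexponential buffer, no nonnegative weighting computed from states and actions improves on a rescaled, uncorrected average. With an exponential buffer, the best such weighting is rescaled IR toward a mixture of the two policies. A signed combination of several IR estimates, however, reaches any fixed accuracy with a polynomial buffer. Given $n\ge H^{k+a}$ episodes, with $a>0$ and $\log n=o(H)$, it is optimal among all methods that use $m$ replays whenever $(H/\log n)^k\ll m\ll(H/\log n)^{k+1}$. Its limiting error is that of the best degree-$k$ polynomial $L^1$ approximation to a Gaussian likelihood ratio. At the corresponding accuracies, uniform replay needs more updates by a factor of order $(\log n)^k$.

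## 1 Introduction

A system that learns many predictions from one stream of behavior must answer questions about policies it never executes (Sutton et al., 2011). Its data contain the wrong actions, and those actions lead to the wrong states. Schlegel et al. (2019) address the first problem with Importance Resampling (IR), which replays experience in proportion to its importance sampling (IS) ratio and applies on-policy updates. In their experiments, IR needs fewer updates than reweighting. They expect that resampling can also be used for the state distribution, and they suggest intermediate sampling policies as a further direction.

The classical correction for states multiplies the ratios along a trajectory (Precup et al., 2001). This can require exponentially many episodes, even with weighted importance sampling (WIS) (Guo et al., 2017). Estimating state density ratios avoids the product, but requires recurring states or a suitable function class (Liu et al., 2018; Xie et al., 2019; van der Laan and Kallus, 2026). Truncating the product relies on fast mixing (Hu and Wager, 2023).

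The product is especially wasteful at high control frequency. Suppose a car draws a random steering action on every camera frame. Doubling the frame rate squares the second moment of the product, although the distribution of the car's path may barely change. The likelihood ratio of *state* paths stays moderate, but it depends on the unknown dynamics. We ask how much a learner can gain from this when it can compute only *action* ratios.

The closest earlier work expands the target value around the behavior policy. Tang et al. (2020) do so for nearby policies. Farias et al. (2022, 2023) allow distant policies whose transitions are within total variation $\delta$. Their order-$k$ remainder bound for a normalized return scales as $(\delta H)^{k+1}$, which diverges in our setting, where $\delta$ can have order $H^{-1/2}$. For network experiments with exactly low-degree outcomes, Cortez et al. (2022) extrapolate in the treatment probability, and Cortez-Rodriguez et al. (2023) use low-degree weights. Our extrapolation builds on these ideas. Mixtures of target and behavior policies also appear in Rowland et al. (2020).

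In this work, we compute minimax errors as a function of both the buffer size $n$ and the number of replays $m$. The exact results hold as $H\to\infty$, for fixed state-independent policies, under the two weak-effect assumptions of Section 2. Let $\Phi$ be the distribution function of $Z\sim\mathcal N(0,1)$, and define
$$
\varepsilon_k(K)=\min_{\deg p\le k}\ \mathbb E\left|e^{\sqrt K Z-K/2}-p(Z)\right|. \tag{1}
$$

| Methods allowed | Resources | Limiting minimax error |
|---|---|---|
| Nonnegative weights | $n\to\infty$, $\ \log n/H\to r$ | $2\Phi((1-\eta_r)\sqrt K)-1$ |
| Uniform replay, any estimator | $H^k\ll m\ll H^{k+1}$, $\ n\ge m$ | $\varepsilon_k(K)$ |
| Any replay rule, any estimator | $(H/\log n)^k\ll m\ll(H/\log n)^{k+1}$, $\ H^{k+a}\le n=e^{o(H)}$ | $\varepsilon_k(K)$ |

Here $a>0$ is fixed, and $x\ll y$ means $x/y\to0$. The number $\eta_r$ is the largest fraction of the target policy that can be mixed into the behavior policy at KL cost at most $r$ per step.

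The last row is attained by Extrapolated Importance Resampling (XIR), which runs IR for $k+1$ intermediate policies and combines the results. We also give a finite-sample guarantee for XIR that allows state-dependent policies and needs only the first assumption.

## 2 Background

We consider a finite MDP with transition probabilities $P(s'|s,a)$. An episode is $\tau=(S_0,A_1,S_1,\dots,A_H,S_H)$. The behavior policy $\mu$ and target policy $\pi$ are known, and $\mu(a|s)>0$. Define
$$
\rho_t=\frac{\pi(A_t|S_{t-1})}{\mu(A_t|S_{t-1})},\qquad \kappa=\max_s\chi^2\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big).
$$
The on-policy update is a function $\Delta(S_0,\dots,S_H)\in[-1,1]$. Examples include a normalized return with state-based cumulants and continuation, or one coordinate of a bounded Monte Carlo update. The goal is to estimate $\mathbb E_\pi[\Delta]$, with the whole episode generated by $\pi$. Expectations without a subscript are under $\mu$.

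Let $P_\pi$ and $P_\mu$ be the state transition kernels of the two policies, and set
$$
U_t=\frac{P_\pi(S_t|S_{t-1})}{P_\mu(S_t|S_{t-1})}-1,\qquad v_t=\mathbb E[U_t^2\mid S_{t-1}].
$$
The $U_t$ are martingale differences, and $v_t$ is the $\chi^2$ divergence between the two next-state distributions. Fix $K>0$.

**Assumption 1.** Almost surely, $\sum_{t=1}^H v_t\le K$.

**Assumption 2.** Almost surely, $|U_t|\le\delta_H$ for all $t$, where $\delta_H$ is a fixed sequence with $\sqrt{K/H}\le\delta_H\to0$.

For example, consider a walk that moves by $\pm H^{-1/2}$ with probabilities $(1\pm f(s,a)/\sqrt H)/2$, for bounded $f$. This is the standard lattice approximation to a controlled diffusion. For large $H$ it satisfies both assumptions, with $K$ independent of $H$, however different the policies are.

**Intermediate policies.** For $\eta\in[0,1]$, let $\pi_\eta=(1-\eta)\mu+\eta\pi$. The likelihood ratios of an episode and of its state path are
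$$
w_\eta=\prod_{t=1}^H\big(1+\eta(\rho_t-1)\big),\qquad L_\eta=\prod_{t=1}^H(1+\eta U_t).
$$
Thus $\mathbb E_{\pi_\eta}[\Delta]=\mathbb E[w_\eta\Delta]=\mathbb E[L_\eta\Delta]$. The learner can compute $w_\eta$ but not $L_\eta$.

A buffer holds $n$ independent behavior episodes. IR toward $\pi_\eta$ draws $\ell$ indices independently, with probabilities proportional to $w_\eta(\tau_i)$. Let $\bar w_\eta$ be the average weight in the buffer. Applied to whole episodes, the plain and bias-corrected estimators of Schlegel et al. (2019) are
$$
X_{\rm IR}(\eta)=\frac1\ell\sum_{j=1}^\ell\Delta(\tau_{i_j}),\qquad X_{\rm BC}(\eta)=\bar w_\eta X_{\rm IR}(\eta).
$$

**Minimax errors.** For the minimax results, fix a finite action set and state-independent policies $\pi\ne\mu$. Let $\mathcal E_H$ contain all finite environments and updates that satisfy Assumptions 1 and 2.

A method knows $H$, $K$, the policies and the state set, but not $P$ or $\Delta$. It sees every state and action in the buffer. *Replaying* episode $i$ computes its update and reveals $\Delta(\tau_i)$. For each class of methods below, we study
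$$
\inf_{\text{methods}}\ \sup_{\mathcal E_H}\ \mathbb E\big|X-\mathbb E_\pi[\Delta]\big|,
$$
where $X$ is the method's output. All methods may be randomized.

- $R_H(n,m)$ allows at most $m$ adaptively chosen replays and any output.
- $R^{\rm unif}_H(n,m)$ requires the replayed indices to be independent of the buffer.
- $R^+_H(n)$ requires $X=\sum_i\omega_i\Delta(\tau_i)$, with weights $\omega_i\ge0$ computed from the buffer's states and actions. Replays are unlimited.
- $R^{\rm norm}_H(n)$ additionally requires $\sum_i\omega_i=1$.

The third class includes IS, clipped IS, bias-corrected IR, and weighting by nonnegative density ratios fitted to the buffer's states and actions. The fourth includes WIS and IR.

## 3 Resampling for the State Distribution

We first characterize what nonnegative weights can achieve. We then introduce XIR and show that it uses the optimal number of updates. Proofs are in Appendix A.

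### 3.1 Error of Nonnegative Weights

Let $I(\eta)=\mathrm{KL}(\pi_\eta\|\mu)$. This function is continuous and strictly increasing on $[0,1]$. Define $\eta_r=\max\{\eta\in[0,1]:I(\eta)\le r\}$.

**Theorem 3.1.** *Fix state-independent policies $\pi\neq\mu$. Suppose that $n\to\infty$ and $(\log n)/H\to r\in[0,\infty)$. With $d=(1-\eta_r)\sqrt K$,*
$$
R^+_H(n)\to2\Phi(d)-1,\qquad R^{\rm norm}_H(n)\to4\Phi(d/2)-2.
$$
*These limits are approached by $e^{-(1-\eta)^2K/2}X_{\rm BC}(\eta)$ and $X_{\rm IR}(\eta)$, respectively, with $\ell\to\infty$ and $\eta\uparrow\eta_r$. When $r=0$, take $\eta=0$.*

In particular, with a subexponential buffer, a minimax resampling rule is to ignore the ratios. This depends on the dynamics being unknown. The nonnegative weight $L_1$ would be unbiased, with second moment at most $e^K$ by Lemma A.1.

The choice of intermediate policy also matters. Resampling directly toward $\pi$ from too small a buffer can introduce the largest possible error, even when no correction was needed.

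**Proposition 3.2.** *Let the policies be state-independent. Suppose that $\pi(a)/\mu(a)$ is always positive and takes at least three values, and that $(\log n)/H\to r$ with $0<r<I(1)$. There are environments with $P_\pi=P_\mu$ in which the expected absolute error of $X_{\rm IR}(1)$ tends to $2$. The same holds for WIS.*

### 3.2 Bias and Variance of XIR

XIR takes a degree $k\ge0$, a scale $\eta\in(0,1]$ and coefficients $b_0,\dots,b_k$. It sets $\eta_i=i\eta/(k+1)$, resamples $\ell$ episodes toward each $\pi_{\eta_i}$ from the same buffer, and returns
$$
X_{\rm XIR}=\sum_{i=0}^k b_iX_{\rm BC}(\eta_i).
$$
This uses $(k+1)\ell$ replays. A choice that requires no knowledge of $K$ is Lagrange extrapolation to the point $1$:
$$
b_i=\prod_{l\ne i}\frac{1-\eta_l}{\eta_i-\eta_l}. \tag{2}
$$

**Theorem 3.3.** *Let the policies be arbitrary, and suppose that Assumption 1 holds. With the coefficients (2),*
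$$
\mathbb E\big|X_{\rm XIR}-\mathbb E_\pi[\Delta]\big|
\le\Big(\sum_{j>k}\frac{K^j}{j!}\Big)^{1/2}
+\Big(\frac{2e}{\eta}\Big)^k\Big(\frac1\ell+\frac{2e^{\kappa H\eta^2}}n\Big)^{1/2}.
$$

The first term bounds the bias and does not depend on $H$. For fixed $K$, $\kappa$ and accuracy, we can therefore fix $k$ and take $\eta=H^{-1/2}$. Then $O(H^k)$ episodes and replays suffice. Thus allowing negative coefficients in the final combination reduces the required buffer from exponential to polynomial.

The bias bound also applies to entire value functions, whichever learner produces them.

**Corollary 3.3.1.** *In the setting of Theorem 3.3, let $V_u(s)=\mathbb E_{\pi_u}[\Delta\mid S_0=s]$. Suppose that each $\hat V_i$ is within $\zeta$ of $V_{\eta_i}$ in root mean square over start states. Then $\sum_i b_i\hat V_i$ is within $(\sum_{j>k}K^j/j!)^{1/2}+(2e/\eta)^k\zeta$ of $V_1$ in the same norm.*

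### 3.3 Number of Updates

A buffer of size $n$ supports intermediate policies up to $\eta$ of order $\sqrt{(\log n)/H}$. A larger buffer spreads the nodes further apart, so extrapolation amplifies less noise. Our main result shows that no method makes asymptotically better use of the buffer.

**Theorem 3.4.** *Fix state-independent policies $\pi\ne\mu$ and an integer $k\ge0$. Suppose that $n\to\infty$ and $\log n=o(H)$, and put $\Lambda=H/\log n$.*

*(a) If $m/\Lambda^k\to\infty$ and $n\ge H^{k+a}$ for some fixed $a>0$, then $\limsup R_H(n,m)\le\varepsilon_k(K)$. XIR achieves this bound, with coefficients that depend on $K$.*

*(b) If $m/\Lambda^{k+1}\to0$, then $\liminf R_H(n,m)\ge\varepsilon_k(K)$.*

*(c) If $m/H^k\to\infty$ and $n\ge m$, then $\limsup R_H^{\rm unif}(n,m)\le\varepsilon_k(K)$. If $m/H^{k+1}\to0$, then $\liminf R_H^{\rm unif}(n,m)\ge\varepsilon_k(K)$.*

*Under Assumptions 1 and 2, the upper bounds also hold uniformly over state-dependent policies with bounded $\kappa$.*

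**Corollary 3.4.1.** *Fix state-independent $\pi\ne\mu$, an integer $k\ge1$, and $\varepsilon$ with $\varepsilon_k(K)<\varepsilon<\varepsilon_{k-1}(K)$. Suppose that $H^{k+a}\le n=e^{o(H)}$ for some fixed $a>0$. The least number of replays that achieves error $\varepsilon$ throughout $\mathcal E_H$ is*
$$
\Theta\big((H/\log n)^k\big)\ \text{ with resampling},\qquad \Theta(H^k)\ \text{ with uniform replay}.
$$

The next bounds show how the exponent depends on the accuracy.

**Proposition 3.5.** *For all $k\ge0$,*
$$
\frac{e^{-K/2}(K/2)^{k+1}}{2\,(k+1)!}\le\varepsilon_k(K)^2\le\sum_{j>k}\frac{K^j}{j!}.
$$

The errors $\varepsilon_k(K)$ are therefore positive and tend to zero. For fixed $K$, the exponent in Corollary 3.4.1 is $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ as $\varepsilon\to0$.

## 4 Conclusion

We characterized resampling for the state distribution in a high-frequency model with unknown dynamics. Nonnegative weights need an exponential buffer to make any worst-case progress, and the best use of such a buffer is to resample toward a mixture policy. Extrapolating across a few resampled predictions needs only a polynomial buffer. It attains the exact limiting minimax error and saves a factor of order $(\log n)^k$ in updates over uniform replay.

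These results are theoretical, and the exact limits are asymptotic. They concern updates that depend on the state path. The lower bounds use $O(n^2H^4)$ states, so they do not restrict methods for small state spaces or methods given informative features. We have not determined the exact error when $m$ is a constant multiple of $(H/\log n)^k$, or the exact limits without Assumption 2.

## A Additional Theoretical Results and Proofs

Write $e_j$ for the $j$th elementary symmetric polynomial, with $e_0=1$, so that $L_\eta=\sum_j\eta^je_j(U)$. Implicit constants may depend on $K$, $k$, $a$ and the fixed policies, or on the bound for $\kappa$ when the policies vary.

### A.1 Two Martingale Lemmas

**Lemma A.1.** *Let $U_1,\dots,U_T$ be bounded martingale differences for a filtration $(\mathcal F_t)$. Suppose that their conditional variances $v_t$ sum to at most $K$ almost surely. For every real sequence $(d_j)$,*
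$$
\mathbb E\Big(\sum_jd_je_j(U)\Big)^2\le\sum_jd_j^2\frac{K^j}{j!}.
$$

*Proof.* We may assume that $d_j=0$ for $j>T$. Define $M_t^{(i)}=\sum_jd_{i+j}e_j(U_1,\dots,U_t)$. Then
$$
M_t^{(i)}=M_{t-1}^{(i)}+U_tM_{t-1}^{(i+1)}. \tag{3}
$$
The remaining budget $K_t=K-\sum_{u\le t}v_u$ is nonnegative and $\mathcal F_{t-1}$-measurable. Put $\Psi_t=\sum_i(M_t^{(i)})^2K_t^i/i!$. By (3),
$$
\mathbb E[\Psi_t\mid\mathcal F_{t-1}]=\sum_i\big(M_{t-1}^{(i)}\big)^2\,\frac{K_t^i+iv_tK_t^{i-1}}{i!}\le\Psi_{t-1},
$$
where the term $iv_tK_t^{i-1}$ is zero for $i=0$. The inequality holds because each numerator is at most $(K_t+v_t)^i=K_{t-1}^i$. Finally, $\Psi_T\ge(M_T^{(0)})^2$ and $\Psi_0=\sum_id_i^2K^i/i!$. ∎

Define $\Gamma_z=\exp(z\sqrt KZ-z^2K/2)$, and expand it as $\sum_jz^jQ_j(Z)$. Here $Q_j=K^{j/2}\mathrm{He}_j/j!$ is a scaled Hermite polynomial of degree exactly $j$. The $Q_j(Z)$ are orthogonal, with $\mathbb E Q_j(Z)^2=K^j/j!$.

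**Lemma A.2.** *Fix $\eta\in[0,1]$ and real numbers $c,c_0,\dots,c_k$. Along any sequence of environments and policies satisfying Assumptions 1 and 2,*
$$
\limsup_{H\to\infty}\ \mathbb E\Big|L_1-cL_\eta-\sum_{j\le k}c_je_j(U)\Big|\le\mathbb E\Big|\Gamma_1-c\Gamma_\eta-\sum_{j\le k}c_jQ_j(Z)\Big|.
$$

*Proof.* Append $H$ further increments, each equal to an independent fair sign times $\big((K-\sum_{t\le H}v_t)/H\big)^{1/2}$. The extended sequence is bounded by $\delta_H$, and its conditional variances sum to exactly $K$.

The expression inside the absolute value on the left has the form $\sum_jd_je_j(U)$ for a fixed bounded sequence $(d_j)$. By (3), it is a martingale in the number of increments. Extending the sequence therefore cannot decrease its expected absolute value.

Let $p_j=\sum_tU_t^j$ for the extended sequence. The martingale central limit theorem states that uniformly vanishing martingale differences, with conditional variances summing to $K$, have a sum converging in law to $\mathcal N(0,K)$ (Hall and Heyde, 1980, Section 3.2). Thus $p_1\Rightarrow\sqrt KZ$. Also,
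$$
\mathbb E(p_2-K)^2\le\sum_t\mathbb EU_t^4\le\delta_H^2K,\qquad |p_j|\le\delta_H^{j-2}p_2\quad(j\ge3).
$$
Hence $p_2\to K$ and $p_j\to0$ for $j\ge3$, in probability.

For $u\in[0,1]$, we have $\log L_u=up_1-u^2p_2/2+O(\delta_Hp_2)$. By Newton's identities, $e_j$ is the coefficient of $z^j$ in the formal series $\exp(zp_1-z^2p_2/2+z^3p_3/3-\cdots)$. It follows that $(L_1,L_\eta,e_0,\dots,e_k)$ converges jointly in law to $(\Gamma_1,\Gamma_\eta,Q_0(Z),\dots,Q_k(Z))$. Lemma A.1 bounds the second moments uniformly, so the expected absolute values converge. ∎

Since the sequence is arbitrary, this bound also holds for the supremum over environments.

### A.2 Hard Environments

Let the policies be state-independent. Take a function $h$ on actions with $\mathbb E_\mu h=0$ and $\mathbb E_\pi h=1$, which exists because $\pi\ne\mu$. Put $B=\max|h|$ and $\delta=\sqrt{K/H}$, and assume that $H$ is large enough that $\delta B\le1$.

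A latent walk starts at $x_0=0$ and has increments $Y_t\in\{-1,1\}$ with
$$
\mathbb P(Y_t=y\mid A_t=a)=\frac{1+\delta y\,h(a)}2.
$$
Let $Z_H=x_H/\sqrt H$. Given a function $g$ with values in $[-1,1]$, the final latent state also contains a sign $C$, drawn with conditional mean $g(Z_H)$. The update is either $\Delta=C$ or $\Delta=-C$. For an action sequence $\mathbf a$, write
$$
\bar g(\mathbf a)=\mathbb E[g(Z_H)\mid (A_1,\dots,A_H)=\mathbf a].
$$
Under $\mu$, the increments are independent fair signs. Under $\pi$, they are independent with mean $\delta$.

We hide the latent state by random labeling, a standard device in lower bounds for large state spaces (see, for example, Foster et al., 2022). At each time $t\ge1$, add to the latent state a fresh uniform tag from $\{1,\dots,n^2H^2\}$. The observed state consists of $t$ and the image of the tagged latent state under a permutation $\sigma_t$.

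For every choice of permutations, this is an MDP on the same set of $O(n^2H^4)$ states. It has $U_t=\delta Y_t$ and $v_t=K/H$, so it belongs to $\mathcal E_H$.

Now draw the $\sigma_t$ independently and uniformly. With probability at least $1-1/H$, the $n$ tags are distinct at every time. This event is independent of the actions, walks and signs. Conditional on it, the observed labels at each time are a uniform tuple of distinct values, independent of those variables.

Worst-case error is at least the average error over permutations. Up to a factor $1-1/H$, it therefore suffices to prove lower bounds for **randomized methods that observe only the actions and the replayed updates**. We use this reduction in Sections A.3 and A.6. Given the buffer's action sequences $\mathbf A^1,\dots,\mathbf A^n$, the signs $C$ in different episodes are independent, with means $\bar g(\mathbf A^i)$.

### A.3 Proof of Theorem 3.1

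*Lower bounds.* There is nothing to prove if $\eta_r=1$. Otherwise, fix $\eta\in(\eta_r,1)$, so that $I(\eta)>r$. Set
$$
\lambda(a)=\log\frac{\pi_\eta(a)}{\mu(a)},\qquad h=\frac{\lambda-\mathbb E_\mu\lambda}{\mathbb E_\pi\lambda-\mathbb E_\mu\lambda}.
$$
The denominator equals $\big(\mathrm{KL}(\pi_\eta\|\mu)+\mathrm{KL}(\mu\|\pi_\eta)\big)/\eta$, which is positive.

Since $\mathbb E_{\pi_\eta}h=\eta$, the inequality $\sum_th(A_t)\ge\eta H$ is equivalent to $w_\eta\ge e^{HI(\eta)}$. By Markov's inequality, the probability that it holds for any episode in the buffer is at most $ne^{-HI(\eta)}\to0$.

Outside this event, condition on the actions. In every episode, $Z_H$ then has mean at most $\eta\sqrt K$ and variance $1-O(1/H)$. Let $g(z)=1$ for $z>x$ and $g(z)=-1$ otherwise, and take $\Delta=C$. The Berry–Esseen theorem gives, uniformly over these action sequences,
$$
\bar g(\mathbf A^i)\le2\Phi(\eta\sqrt K-x)-1+o(1).
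$$
Meanwhile, $\mathbb E_\pi[\Delta]\to2\Phi(\sqrt K-x)-1$.

Given the actions and the method's randomness, the mean of $X$ is $\sum_i\omega_i\bar g(\mathbf A^i)$. If $x>\eta\sqrt K$, this mean is nonpositive for large $H$. Jensen's inequality therefore gives
$$
\liminf R_H^+(n)\ge2\Phi(\sqrt K-x)-1.
$$
Let $x\downarrow\eta\sqrt K$ and then $\eta\downarrow\eta_r$.

For normalized weights, take $x=(1+\eta)\sqrt K/2$ instead. The gap between the target and the conditional mean is at least $4\Phi((1-\eta)\sqrt K/2)-2-o(1)$. Again let $\eta\downarrow\eta_r$.

*Upper bounds.* We use the truncation argument of Chatterjee and Diaconis (2018). For $M>0$, split $w_\eta$ according to whether it exceeds $M$. Since $\mathbb E[w_\eta^2\mathbf 1\{w_\eta\le M\}]\le M$,
$$
\mathbb E\big|X_{\rm BC}(\eta)-\mathbb E_{\pi_\eta}[\Delta]\big|\le\sqrt{M/n}+2\,\mathbb P_{\pi_\eta}(w_\eta>M)+\ell^{-1/2}. \tag{4}
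$$
The last term accounts for resampling: its conditional standard deviation is at most $\bar w_\eta/\sqrt\ell$, and $\mathbb E\bar w_\eta=1$.

If $r=0$, take $\eta=0$ and $M=1$. Otherwise, fix $\eta<\eta_r$ and take $M=e^{H(I(\eta)+r)/2}$. Under $\pi_\eta$, $\log w_\eta$ is a sum of $H$ i.i.d. bounded terms with mean $I(\eta)<r$. In both cases, the right side of (4) tends to zero uniformly over environments.

Taking $\Delta=1$ shows that $\mathbb E|\bar w_\eta-1|\to0$. Since $|X_{\rm IR}(\eta)-X_{\rm BC}(\eta)|\le|\bar w_\eta-1|$, the same convergence holds for $X_{\rm IR}(\eta)$.

Let $\varphi$ be the standard normal density, and put $d'=(1-\eta)\sqrt K$. For fixed $c$, Lemma A.2 gives
$$
\limsup_H\ \sup_{\mathcal E_H}\big|\mathbb E_\pi[\Delta]-c\,\mathbb E_{\pi_\eta}[\Delta]\big|\le\int|\varphi(y-d')-c\varphi(y)|\,dy.
$$
For $c=e^{-d'^2/2}$, the difference inside the absolute value has the sign of $y$, so the integral is $2\Phi(d')-1$. For $c=1$, the integral is $4\Phi(d'/2)-2$. Letting $\eta$ approach $\eta_r$ completes the proof. ∎

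### A.4 Proof of Proposition 3.2

Write $\rho(a)=\pi(a)/\mu(a)$, and let $\nu_\beta\propto\mu\rho^\beta$. The divergence $\mathrm{KL}(\nu_\beta\|\mu)$ increases continuously and strictly from $0$ to $I(1)$ on $[0,1]$. Choose $\beta\in(0,1)$ at which it equals $r$, and put $\nu=\nu_\beta$. For every action distribution $q$,
$$
\beta\,(\mathbb E_q\log\rho-\mathbb E_\nu\log\rho)=\mathrm{KL}(q\|\mu)-r-\mathrm{KL}(q\|\nu). \tag{5}
$$

Call an episode's empirical action distribution its *type*. There are polynomially many types, and type $q$ has probability $e^{-H\,\mathrm{KL}(q\|\mu)}$ up to a polynomial factor. Fix $\zeta>0$. With probability tending to one, both of the following hold.

1. Every type $q$ occurs at most $e^{H(r-\mathrm{KL}(q\|\mu)+\zeta)}$ times. This follows from Markov's inequality and a union bound. In particular, every type that occurs has $\mathrm{KL}(q\|\mu)\le r+\zeta$.
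2. Some episode has $\log w_1\ge H(\mathbb E_\nu\log\rho-\zeta)$. To see this, take types converging to $\nu_{\beta'}$, with $\beta'<\beta$ sufficiently close to $\beta$. Their counts are binomial with diverging means.

Combining these facts with (5), the share of the total weight carried by type $q$ is at most $\exp\big(H(2\zeta-\mathrm{KL}(q\|\nu))/\beta\big)$. Since $\zeta$ is arbitrary, the type of a resampled episode converges to $\nu$ in probability.

The function $x\mapsto x^\beta$ is strictly concave, so it is not affine on three distinct points. Hence $\nu\notin\operatorname{span}\{\mu,\pi\}$. We can therefore choose $f$ with $|f|\le1$, $\mathbb E_\mu f=\mathbb E_\pi f=0$ and $\mathbb E_\nu f>0$.

Consider the walk with observed state $(t,x_t)$ and $\mathbb P(Y_t=y\mid A_t=a)=(1+yf(a))/2$. It has $P_\pi=P_\mu$. Let $\Delta=1$ if $x_H/H>\mathbb E_\nu f/2$, and let $\Delta=-1$ otherwise. Given actions of type $q$, the variable $x_H/H$ has mean $\mathbb E_qf$ and variance at most $1/H$.

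The weights depend only on the actions, so $\mathbb EX_{\rm IR}(1)\to1$. On the other hand, $\mathbb E_\pi[\Delta]\to-1$. WIS is the conditional mean of IR given the buffer, so it has the same expectation. ∎

### A.5 Proof of Theorem 3.3 and Corollary 3.3.1

*Variance.* Conditioning one step at a time gives $\mathbb Ew_{\eta_i}^2\le(1+\eta_i^2\kappa)^H\le e^{\kappa H\eta^2}$.

Given the buffer, $X_{\rm BC}(\eta_i)$ has mean $n^{-1}\sum_lw_{\eta_i}(\tau_l)\Delta(\tau_l)$ and variance at most $\bar w_{\eta_i}^2/\ell$. Also, $\mathbb E\bar w_{\eta_i}^2\le1+e^{\kappa H\eta^2}/n$. By the law of total variance, $\operatorname{Var}X_{\rm BC}(\eta_i)\le1/\ell+2e^{\kappa H\eta^2}/n$. For arbitrary coefficients, it follows that
$$
\mathbb E\big|X_{\rm XIR}-\mathbb E_\pi[\Delta]\big|\le\mathbb E\Big|L_1-\sum_ib_iL_{\eta_i}\Big|+\|b\|_1\Big(\frac1\ell+\frac{2e^{\kappa H\eta^2}}n\Big)^{1/2}. \tag{6}
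$$
For the coefficients (2),
$$
\|b\|_1\le\Big(\frac{k+1}\eta\Big)^k\sum_{i=0}^k\frac1{i!(k-i)!}=\Big(\frac2\eta\Big)^k\frac{(k+1)^k}{k!}\le\Big(\frac{2e}\eta\Big)^k.
$$

*Bias.* Let $d_j=1-\sum_ib_i\eta_i^j$, so that $L_1-\sum_ib_iL_{\eta_i}=\sum_jd_je_j(U)$. The number $d_j$ is the error at $1$ of interpolating $x^j$ at the nodes. It vanishes for $j\le k$. For $j>k$, the divided-difference formula for the interpolation error gives
$$
d_j=\prod_{i=0}^k(1-\eta_i)\sum_{\substack{a_0,\dots,a_k\ge0\\a_0+\dots+a_k\le j-k-1}}\eta_0^{a_0}\cdots\eta_k^{a_k}.
$$
Without the upper limit on the exponents, the sum would equal $\prod_i(1-\eta_i)^{-1}$. Hence $0\le d_j\le1$. Lemma A.1 now bounds the first term of (6) by $(\sum_{j>k}K^j/j!)^{1/2}$, which proves the theorem.

Assumption 1 remains valid after conditioning on any start state of positive probability. The same bound therefore applies to $|V_1(s)-\sum_ib_iV_{\eta_i}(s)|$ at each such state. The corollary follows from the triangle inequality. ∎

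### A.6 Proof of Theorem 3.4 and Corollary 3.4.1

*Upper bounds.* Write a minimizer in (1) as $\sum_{j\le k}c_jQ_j$. Choose $b$ to solve
$$
\sum_{i=0}^kb_i\eta_i^j=c_j,\qquad j=0,\dots,k,
$$
with $0^0=1$. Dividing equation $j$ by $\eta^j$ leaves a fixed invertible Vandermonde matrix. Thus $\|b\|_1=O(\eta^{-k})$, and $|\sum_ib_i\eta_i^j|=O(\eta)$ uniformly over $j>k$. By Lemma A.1,
$$
\mathbb E\Big|L_1-\sum_ib_iL_{\eta_i}\Big|\le\mathbb E\Big|L_1-\sum_{j\le k}c_je_j(U)\Big|+O(\eta). \tag{7}
$$
Whenever $\eta\to0$, Lemma A.2 bounds this by $\varepsilon_k(K)+o(1)$, uniformly over environments.

For (a), take $\ell=\lfloor m/(k+1)\rfloor$ and
$$
\eta^2=\frac{\theta\log n}{\kappa H},\qquad\theta=\frac a{2(k+a)}.
$$
Then $\eta\to0$ and $e^{\kappa H\eta^2}=n^\theta$. The square of the second term in (6) is
$$
O\big(\Lambda^k/m+\Lambda^kn^{\theta-1}\big)=O\big(\Lambda^k/m+H^{-a/2}\big)\to0.
$$

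For (c), take $\eta=H^{-1/2}$ and average $W\Delta$ over the first $m$ episodes, where $W=\sum_ib_iw_{\eta_i}$. The bias is bounded by (7), and the variance is at most $\|b\|_1^2e^\kappa/m=O(H^k/m)$.

Neither argument uses state independence, and $\kappa$ may be replaced by any fixed upper bound.

*Lower bounds.* We use the duality between polynomial approximation and moment matching, as in Lepski et al. (1999) and Cai and Low (2011). Its Gaussian $L^1$ form appears in Diakonikolas et al. (2021). We work with the environments of Section A.2, for any fixed admissible $h$.

**Step 1: an update with a large target value.** In these environments, $L_1=\prod_t(1+\delta Y_t)$ is a function of $Z_H$. By linear programming duality, there is a function $g$ with $|g|\le1$ such that
$$
\mathbb E[g(Z_H)Z_H^j]=0\quad(0\le j\le k),\qquad \mathbb E[L_1g(Z_H)]=\min_{\deg p\le k}\mathbb E|L_1-p(Z_H)|=:T_H.
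$$
We claim that $\liminf T_H\ge\varepsilon_k(K)$. The pair $(Z_H,L_1)$ converges in law to $(Z,\Gamma_1)$. Let $p_H$ be a minimizer. Comparison with $p=0$ shows that $\mathbb E|p_H(Z_H)|\le2$.

The coefficients of $p_H$ are bounded. Otherwise, after dividing by their norm, a subsequence would converge to a nonzero polynomial $p$. Fatou's lemma would give $\mathbb E|p(Z)|=0$, which is impossible.

Every subsequence therefore has a further subsequence on which $p_H$ converges to some $p$. Along it, Fatou's lemma gives $\liminf T_H\ge\mathbb E|\Gamma_1-p(Z)|\ge\varepsilon_k(K)$. This proves the claim.

**Step 2: the signal in one episode.** For an action sequence $\mathbf a$, put $s=\max\{|\sum_th(a_t)|,\,B\sqrt H\}$. We show that
$$
|\bar g(\mathbf a)|\le\big(9\sqrt K\,s/H\big)^{k+1}. \tag{8}
$$
By symmetry, the Fourier expansion of $g(Z_H)$ on $\{-1,1\}^H$ has the form $\sum_{j=0}^H\hat g_je_j(Y)$. For $j\ge1$, Parseval's identity gives
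$$
|\hat g_j|\le\binom Hj^{-1/2}\le(j/H)^{j/2}.
$$
Each power sum of the $Y_t$ equals $H$ or $\sqrt HZ_H$. By Newton's identities, $e_j(Y)$ is thus a polynomial of degree at most $j$ in $Z_H$, so $\hat g_j=0$ for $j\le k$. Given the actions, the increments are independent with means $\delta h(a_t)$. Consequently,
$$
\bar g(\mathbf a)=\sum_{j>k}\hat g_j\,\delta^j\,e_j\big(h(a_1),\dots,h(a_H)\big). \tag{9}
$$

We next bound the symmetric polynomials, in the manner of Gopalan and Yehudayoff (2020). For real $x$ and complex $z$, we have $|1+zx|^2\le\exp(2x\operatorname{Re}z+|z|^2x^2)$. Therefore
$$
\Big|\prod_t(1+zh(a_t))\Big|\le\exp\big(|z|s+|z|^2s^2/2\big).
$$
Cauchy's estimate on the circle $|z|=\sqrt j/s$ gives $|e_j(h(a_1),\dots,h(a_H))|\le(e^{3/2}s/\sqrt j)^j$.

Term $j$ of (9) is thus at most $u^j$ in absolute value, where $u=e^{3/2}\sqrt Ks/H$. If $u\le1/2$, summing gives $|\bar g(\mathbf a)|\le2u^{k+1}\le(2u)^{k+1}$. If $u>1/2$, the same final bound follows from $|\bar g|\le1$. Since $2e^{3/2}<9$, this proves (8).

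**Step 3: testing the sign.** Consider the two updates $\Delta=C$ and $\Delta=-C$, whose target values are $T_H$ and $-T_H$. Condition on all actions and on the method's randomness. Compare each case with a reference case in which every newly replayed episode reveals a fair sign.

A sign with mean $x$ has KL divergence at most $x^2$ from a fair sign, and repeating a replay adds no information. By the chain rule, the divergence of either replay transcript from the reference transcript is at most
$$
D=m\max_i\bar g(\mathbf A^i)^2.
$$
If the replayed indices form a set $J$ chosen independently of the buffer, we may instead take $D=\sum_{i\in J}\bar g(\mathbf A^i)^2$. By Pinsker's inequality and the triangle inequality, the two transcripts are within total variation $\sqrt{2D}$.

For (b), Hoeffding's inequality and a union bound show that, with probability at least $1-2/n$, every episode has $s\le2B\sqrt{H\log n}$. On this event, (8) gives $D=O(m/\Lambda^{k+1})\to0$.

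For (c), Hoeffding's inequality gives $\mathbb Es^{2(k+1)}=O(H^{k+1})$. Hence (8) gives $\mathbb ED=O(m/H^{k+1})\to0$.

In both cases, the total variation distance $\mathrm{TV}$ between the method's two observation laws tends to zero. Since $|X-T_H|+|X+T_H|\ge2T_H$, its error averaged over the two signs is at least $T_H(1-\mathrm{TV})$. Step 1 and the reduction in Section A.2 complete the proof of the theorem.

*The corollary.* All the arguments above hold along subsequences. Let $m^*$ be the least number of replays that achieves error $\varepsilon$.

If $m^*/\Lambda^k$ were unbounded, part (a) would give error below $\varepsilon$ with fewer than $m^*$ replays along a subsequence. If $m^*/\Lambda^k\to0$ along a subsequence, part (b) with $k-1$ in place of $k$ would give limiting error at least $\varepsilon_{k-1}(K)>\varepsilon$. Both are contradictions, so $m^*=\Theta(\Lambda^k)$.

The same argument applies to uniform replay using (c). There we may cap the number of replays at $n$, because $n/H^k\to\infty$. ∎

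### A.7 Proof of Proposition 3.5

For the upper bound, take $p=\sum_{j\le k}Q_j$ in (1). Then apply the Cauchy–Schwarz inequality and the orthogonality of the $Q_j(Z)$.

For the lower bound, let $j=k+1$, and let $\mathsf H_j$ be the physicists' Hermite polynomial, which is orthogonal to lower degrees under the weight $e^{-x^2}$. Indritz (1961) proves that $|\mathsf H_j(x)|\le(2^jj!)^{1/2}e^{x^2/2}$ for all real $x$. Hence
$$
g(x)=(2^jj!)^{-1/2}\,\mathsf H_j(x)\,e^{-x^2/2}
$$
satisfies $|g|\le1$ and $\mathbb E[g(Z)p(Z)]=0$ whenever $\deg p\le k$. Using the identity $\int\mathsf H_j(x)e^{-(x-y)^2}dx=\sqrt\pi\,(2y)^j$, we obtain
$$
\varepsilon_k(K)\ge\mathbb E[\Gamma_1g(Z)]=\mathbb E\,g(Z+\sqrt K)=\frac{K^{j/2}e^{-K/4}}{\sqrt{2\cdot2^jj!}}.
$$
Squaring gives the claim. ∎
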